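# Reducing Multi-Output Certified Regression to Certified Classification with Optimal Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified regressor guarantees that its prediction stays in a prescribed region when a bounded number of training instances are inserted or deleted. For scalar targets, Hammoudeh and Lowd reduced this task to voting-based certified classification by taking the median of a set of votes. We extend their reduction to targets in $\mathbb R^d$ and determine its exact price. For every integer $k\ge2$, any $T$ votes can be merged into one point with the following property: whenever a ball misses fewer than $T/k$ votes, the point lies in that ball dilated by $k/\sqrt{k^2-1}$. No dilation is needed when $k>d$. A matching lower bound shows that this gives the optimal dilation for every dimension, every number of votes, and every number of bad votes. At the same dilation, the geometric median's guarantee covers only $T/(k+1)$ bad votes. The proof rests on a rounding theorem for a vector relaxation of set cover. We obtain multi-output versions of all six of Hammoudeh and Lowd's regressors, and an algorithm that approaches the optimal dilation in polynomial time for any fixed accuracy.

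## 1 Introduction

A *poisoning attack* alters a model's training set in order to change its predictions. A *certified defense* proves that a given prediction survives every attack up to a stated size. Many certified classifiers work by voting, with the votes supplied by nearest neighbors or by the members of an ensemble [JLCG22, LF21, WLF22].

Hammoudeh and Lowd [HL23] showed that these classifiers also certify regression. The median of real-valued votes stays below a threshold as long as a majority of the votes do, so a certifier for binary votes applies directly. No assumption on the data or the submodels is needed.

That argument uses the order of the real line. Positions, bounding boxes, and trajectories are vectors, and their error is usually measured by Euclidean distance. Already in the plane, the discs that contain a majority of the votes need not share a point. A multi-output regressor must therefore either enlarge the certified region or demand more than a majority of good votes.

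We determine this trade-off exactly. Our *key observation* is that it is governed by a vector relaxation of set cover, whose value is always at least the fractional cover number *rounded up to an integer*. The optimal trade-off is consequently a staircase.

Our contributions are as follows.

1. We prove that the least dilation that withstands $t$ bad votes out of $T$ in $\mathbb R^d$ is, with $k=\lceil T/t\rceil-1$,
$$
\infty\ \text{ if }k=1,\qquad \frac{k}{\sqrt{k^2-1}}\ \text{ if }2\le k\le d,\qquad 1\ \text{ if }k>d .
$$
2. We prove the rounding theorem for vector covers on which the upper bound rests.
3. We reduce multi-output certified regression to voting-based binary certification, and we extend the instance-based, partitioned, weighted, and overlapping regressors of [HL23].
4. We give a deterministic approximation scheme for the new decision function whose running time is linear in $d$.

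Complete proofs appear in the appendices.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. Norms are Euclidean, and $B(y,\rho)$ is the closed ball with center $y$ and radius $\rho$. A training set consists of pairs $(x,y)$ with $y\in\mathbb R^d$. On a test input $x_{\rm te}$, a voting-based model $f$ produces a multiset $\mathcal V\subset\mathbb R^d$ of $T$ *votes*. A *decision function* maps $\mathcal V$ to the prediction $f(x_{\rm te})$. Submodel training is deterministic.

**Threat Model.** As in [HL23], the attacker knows the learner and may insert or delete arbitrary training instances. We assume nothing about the data distribution or the submodel architecture.

**Our Objective.** Given a reference point $y_{\rm te}$ and a tolerance $\xi>0$, we seek a *certified robustness* $R$ such that $\|f(x_{\rm te})-y_{\rm te}\|\le\xi$ after any $R$ or fewer modifications. The reference point may be the true target or the clean prediction. The decision function does not see it.

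**Inflation.** A decision function has *inflation* $c\ge1$ against $t$ bad votes if its output lies in $B(y,c\rho)$ whenever all but at most $t$ votes lie in $B(y,\rho)$. For $d=1$, the median has inflation $1$ against any $t<T/2$.

## 3 Related Work

**Certified Regression.** Our threat model and our three ways of generating votes come from [HL23], which builds on [JLCG22, LF21, WLF22]. Vector outputs have been studied for test-time attacks. Coordinate-wise medians [Chi+20] have inflation at most $\sqrt d$ against a bad minority. Center smoothing [KG21] achieves a factor $2$ in any metric space.

**Robust Vector Aggregation.** Helly's theorem gives inflation $1$ when $t<T/(d+1)$; this is the centerpoint theorem [Rad46]. The strongest dimension-free bounds we know are the following.

- The geometric median has inflation $(1-\eta)/\sqrt{1-2\eta}$, where $\eta=t/T<1/2$ [Min15, Lemma 2.1].
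- Cambus et al. [CMMS26] obtain $\sqrt2$ for $t<T/2$, relative to the smallest ball enclosing the good votes.
- Milentijević and Schmid [MS26] show that $k$-wise intersecting balls share a point after dilation by $\sqrt{k/(k-1)}$. This applies when $t<T/k$.

For $2\le k\le d$ and $kt<T<(k+1)t$, our factor is strictly smaller than each of these. At $T=(k+1)t$ it equals the geometric median's. Table 1 compares the bounds.

| Fraction of bad votes | $<1/2$ | $<1/3$ | $<1/4$ | $<1/5$ |
|---|---|---|---|---|
| Geometric median [Min15] | unbounded | 1.155 | 1.061 | 1.033 |
| Intersecting balls [CMMS26, MS26] | 1.414 | 1.225 | 1.155 | 1.118 |
| **Theorem 1 (optimal)** | **1.155** | **1.061** | **1.033** | **1.021** |

*Table 1: Inflation guaranteed for all $T$ and $d$.*

**Plurality Points.** The first column of Table 1 also arises in spatial voting. In our terms, Aronov et al. [ABGH21] proved that $2/\sqrt3$ is optimal against a bad minority in the plane. Our lower bound extends their triangle to a simplex. Filtser and Filtser [FF20] proved a bound of about $1/0.557$ in every dimension and conjectured $2/\sqrt3$. By their Corollary 3, that conjecture is the case $k=2$ of Theorem 1. Our subject is the entire trade-off, and our proof treats all $k$ at once.

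## 4 Warmup: Replacing the Median

For integers $k\ge2$ and $d\ge1$, define
$$
c_{k,d}=\begin{cases}k/\sqrt{k^2-1},&k\le d,\\ 1,&k>d.\end{cases}
$$

**Definition.** A *$k$-center* of a probability measure $\mu$ on $\mathbb R^d$ is a point $z$ such that
$$
\|z-y\|\le c_{k,d}\,\rho\qquad\text{whenever }\ \mu(B(y,\rho))>1-1/k .
$$
A $k$-center of a multiset is a $k$-center of its uniform measure.

For $T$ votes, the condition on the ball is that it contain at least
$$
h=T-\lceil T/k\rceil+1
$$
of them. When $k=2$ and $T$ is odd, $h=\lceil T/2\rceil$. If also $d=1$, the only $2$-center is the median.

**Theorem 1.** *For every $k\ge2$, every Borel probability measure on $\mathbb R^d$ has a $k$-center.*

### 4.1 Rounding Vector Covers

Theorem 1 follows from a statement about set cover. A *pattern* is a set $P\subseteq[n]\times[m]$, and row $i$ *covers* column $j$ if $(i,j)\in P$. The *fractional cover number* $\tau^*(P)$ is the least total weight $\sum_i\nu_i$ over all $\nu\ge0$ such that the rows covering each column have total weight at least $1$.

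**Definition.** A *vector cover* of $P$ consists of vectors $p_1,\dots,p_n,q_1,\dots,q_m$ in a Euclidean space such that
$$
\|q_j\|\le1\ \text{ and }\ \sum_i\langle p_i,q_j\rangle\ge1\ \text{ for all }j,\qquad \langle p_i,q_j\rangle\le0\ \text{ for all }(i,j)\notin P .
$$
Its *cost* is $\sum_i\|p_i\|$.

The weights $\nu_i=\|p_i\|$ form a fractional cover, so the cost is at least $\tau^*(P)$. Used in the proof of Theorem 1, this easy bound reproduces the geometric median's constant. Our improvement comes from the ceiling in the next theorem.

**Theorem 2.** *Every vector cover of $P$ has cost at least $\lceil\tau^*(P)\rceil$.*

*Proof sketch.* Take a counterexample with the fewest rows and then the least cost. Its cost is not an integer. Linear programming shows that the $p_i$ and the $q_j$ can be taken to be two bases of the same space. First-order optimality forces the two bases to share a weighted second-moment matrix, with eigenvalues in $(0,1]$. An eigenvector for the smallest eigenvalue gives a perturbation along which the second derivative of the cost is nonpositive. Optimality makes that derivative zero, and this happens only at cost $1$ or $2$. Appendix A has the details. ∎

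The reduction to a square matrix is in the spirit of Lehman's analysis of minimally non-ideal matrices [Leh90], although we use none of his results.

## 5 Reducing Multi-Output Regression to Voting-Based Binary Classification

Fix $k\ge2$, and let $f(x_{\rm te})$ be any $k$-center of the votes. Call a vote an *inlier* if it lies in $B(y_{\rm te},\xi/c_{k,d})$, and an *outlier* otherwise. This splits $\mathcal V$ into $\mathcal V_{\rm in}$ and $\mathcal V_{\rm out}$. Label inliers $+1$ and outliers $-1$.

**Theorem 3.** *Suppose that after every attack of size at most $R$, fewer than a $1/k$ fraction of the labels are $-1$. Then $\|f(x_{\rm te})-y_{\rm te}\|\le\xi$ after every such attack.*

For $k=2$, the hypothesis says that $+1$ keeps a strict majority, which is what a voting-based binary certifier establishes. For general $k$ and fixed $T$, append $2h-1-T$ constant labels $-1$. The hypothesis again says that $+1$ keeps a strict majority. The certifier thus remains binary in every dimension.

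For $d=1$ and $k=2$ we have $c_{k,d}=1$. Finitely many votes in a half-line lie in a bounded subinterval of it, so the same argument certifies half-lines. This recovers the one-sided guarantees of [HL23], and hence their two-sided ones.

## 6 Certified Multi-Output Regressors

Throughout this section, assume that the clean votes satisfy $|\mathcal V_{\rm in}|\ge h$, and put $\Delta=|\mathcal V_{\rm in}|-h$.

### 6.1 Instance-Based Regression

Here the votes are the targets of the training instances in a neighborhood of $x_{\rm te}$. A *fixed-population* neighborhood holds the $T$ nearest instances. Ties are broken by a fixed order, and dummy votes fill any empty places. A *region-based* neighborhood holds all instances in a region chosen independently of the training set.

**Theorem 4.** *A fixed-population neighborhood has certified robustness $R=\Delta$. A region-based neighborhood has certified robustness*
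$$
R=\left\lfloor\frac{|\mathcal V_{\rm in}|-1}{k-1}\right\rfloor-|\mathcal V_{\rm out}| .
$$

### 6.2 Partitioned and Overlapping Ensembles

A fixed function assigns each training instance to a block. Submodel $i\in[T]$ is trained on the blocks indexed by a set $J_i$, and its prediction is vote $i$. For each inlier $i$, let the integer $r_i\ge1$ be a lower bound on the number of modifications to its training data needed to make it an outlier. The *unit cost* $r_i=1$ is always valid.

**Theorem 5.** *The ensemble has certified robustness*
$$
R=\min\Big\{\sum_j\omega_j\ :\ \omega_j\in\mathbb Z_{\ge0},\ \text{ at least $\Delta+1$ inliers $i$ have }\sum_{j\in J_i}\omega_j\ge r_i\Big\}-1 .
$$
*If the $J_i$ are nonempty and disjoint, $R+1$ is the sum of the $\Delta+1$ smallest $r_i$. With unit costs, this gives $R=\Delta$.*

The minimization is the partial set multicover program of [HL23], with $h$ in place of $\lceil T/2\rceil$.

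For example, take $1001$ disjoint submodels, all of them inliers, in any dimension. At inflation $3/\sqrt8\approx1.061$, Theorem 5 certifies $333$ modifications, where the geometric median's bound certifies $250$. At inflation $2/\sqrt3$, the two numbers are $500$ and $333$.

## 7 On the Tightness of the Reduction

Under unit costs, one modification can replace one vote by an arbitrary point. The next theorem shows that no decision function then certifies more than $\Delta$ on the basis of the inlier count.

**Theorem 6.** *Fix $T$, $d$, $\xi>0$, and $c\ge1$. Let $k\ge2$ be the least integer with $c_{k,d}\le c$, and define $h$ accordingly. Let $F$ be any decision function, possibly depending on $\xi$, and let $h-1\le n\le T$. There are a point $y$ and $T$ votes, at least $n$ of them in $B(y,\xi/c)$, such that replacing at most $n-h+1$ votes puts the output of $F$ outside $B(y,\xi)$.*

**Corollary 7.** *Let $1\le t<T$ and $k=\lceil T/t\rceil-1$. If $k\ge2$, the least possible inflation against $t$ bad votes in $\mathbb R^d$ is $c_{k,d}$. If $k=1$, no finite inflation is possible.*

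The order $k$ must be chosen in advance. Appendix B gives five votes for which no point is both a $2$-center and a $3$-center.

## 8 Computational Complexity

The formulas for $R$ require one distance computation per vote, followed by the same computation as in the scalar case. The new cost lies in finding the center.

**Theorem 8.** *Let $k\ge2$ and $0<\varepsilon\le1$. A deterministic algorithm finds a point $z$ such that*
$$
\|z-y\|^2\le\Big(\frac{k^2}{k^2-1}+\varepsilon\Big)\rho^2
$$
*for every ball $B(y,\rho)$ containing at least $h$ of the $T\ge2$ votes. It uses $d\cdot T^{O(\min\{k^2,\,1/\varepsilon\}/\varepsilon)}$ arithmetic operations.*

Theorems 3–5 hold for this point, with $c_{k,d}$ replaced by $\big(k^2/(k^2-1)+\varepsilon\big)^{1/2}$. The algorithm searches over averages of a few votes, following the core-set idea of Bădoiu and Clarkson [BC03].

## 9 Conclusions

The reduction from certified regression to certified classification extends to vector-valued targets. Its price is a dilation of the certified region, which we have determined for every dimension and every number of bad votes.

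Our optimality statement is worst-case over vote sets with a given inlier count, so particular vote sets may admit larger certificates. The exponent in Theorem 8 is too large for practical use, and we report no experiments. Whether a $k$-center can be approximated in time polynomial in $T$, $d$, and $1/\varepsilon$ remains open.

## Appendix A: Rounding Vector Covers

This appendix proves Theorem 2. Suppose the theorem is false, and take a counterexample $P$ with the fewest rows $n$.

### Step 1: Reduction to two bases

By linear programming duality,
$$
\tau^*(P)=\max\Big\{\sum_j\mu_j:\ \mu\ge0,\ \sum_{j:(i,j)\in P}\mu_j\le1\ \text{ for all }i\Big\}.
$$
The maximum is attained at a vertex, which has at most $n$ nonzero coordinates. Deleting the other columns preserves both $\tau^*$ and the vector cover. We may therefore assume $m\le n$.

Choose a vector cover of $P$ of least cost $D$. One exists by compactness, since all vectors can be placed in $\mathbb R^{n+m}$. We have $\tau^*(P)\le D<\lceil\tau^*(P)\rceil$, so
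$$
D\text{ is not an integer.}\tag{1}
$$

No $p_i$ is zero. Otherwise its row could be deleted, and deleting a row does not decrease $\tau^*$.

Moreover, the $p_i$ are linearly independent. Suppose $\sum_it_ip_i=0$ with $t\ne0$. Normalize $t$ so that $\sum_it_i\|p_i\|\ge0$ and $\max_it_i=1$. The vectors $(1-t_i)p_i$ then give a cover of cost at most $D$ that contains a zero vector, and again a row can be deleted.

Projecting the $p_i$ onto the span of the $q_j$ preserves all inner products $\langle p_i,q_j\rangle$. Since the cost is minimal, the $p_i$ already lie in that span. Hence $m=n$, and $(p_i)$ and $(q_j)$ are bases of the same space, which we identify with $\mathbb R^n$.

### Step 2: Connectivity

Let $s=\sum_ip_i$. Dividing $q_j$ by $\langle s,q_j\rangle\ge1$, we may assume $\langle s,q_j\rangle=1$ for all $j$. The matrix $C_{ij}=\langle p_i,q_j\rangle$ is then invertible, and its columns sum to $1$.

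We claim that the bipartite graph of nonzero entries of $C$ is connected. If not, then since $C$ has no zero row or column, it splits into two nonempty diagonal blocks. Let $P_1,P_2$ be the restrictions of $P$ to these blocks. The vectors of each block form a vector cover of the corresponding pattern. By minimality of $n$,
$$
D\ge\lceil\tau^*(P_1)\rceil+\lceil\tau^*(P_2)\rceil\ge\lceil\tau^*(P)\rceil ,
$$
a contradiction.

### Step 3: First-order conditions

Let $Q$ be the matrix with columns $q_j$, and put
$$
H=Q^\top Q,\qquad c_i=Q^\top p_i,\qquad b_i=Q^{-1}p_i=H^{-1}c_i,\qquad \ell_i=\|p_i\| .
$$
Thus $c_i$ is row $i$ of $C$, and $p_i=\sum_jb_{ij}q_j$.

Consider a matrix $C'$ with rows $c_i'$ and a positive definite matrix $H'$. Let the $q_j'$ be the columns of $H'^{1/2}$, and let $p_i'=H'^{-1/2}c_i'$. Then $\langle p_i',q_j'\rangle=C'_{ij}$ and $\|q_j'\|^2=H'_{jj}$, and the cost is
$$
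\Phi(C',H')=\sum_i\big(c_i'^\top H'^{-1}c_i'\big)^{1/2}.
$$
Suppose that $(C',H')$ is close to $(C,H)$, that $C'$ vanishes wherever $C$ does, that its columns sum to $1$, and that all $H'_{jj}\le1$. Nonzero entries of $C$ keep their signs, so these vectors form a vector cover of $P$. Hence $(C,H)$ is a local minimum of $\Phi$ under these constraints.

Along a line $(C+\varepsilon\dot C,\ H+\varepsilon\dot H)$, let $\varphi_i$ denote the square of the $i$-th term of $\Phi$. At $\varepsilon=0$,
$$
\varphi_i'=2\dot c_i^\top b_i-b_i^\top\dot Hb_i,\qquad
\varphi_i''=2(\dot c_i-\dot Hb_i)^\top H^{-1}(\dot c_i-\dot Hb_i),\tag{2}
$$
$$
\Phi'=\sum_i\frac{\varphi_i'}{2\ell_i},\qquad
\Phi''=\sum_i\Big(\frac{\varphi_i''}{2\ell_i}-\frac{(\varphi_i')^2}{4\ell_i^3}\Big).\tag{3}
$$

The matrix $Z=\sum_ib_ib_i^\top/\ell_i$ is positive definite. Varying $H$ alone gives $\Phi'=-\frac12\operatorname{tr}(\dot HZ)$. The off-diagonal entries of $H$ are unconstrained, so $Z=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$ with all $\kappa_j>0$. Increasing $H_{jj}$ lowers $\Phi$, so $\|q_j\|=1$ for all $j$. Consequently,
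$$
\Lambda:=\sum_i\frac{p_ip_i^\top}{\ell_i}=\sum_j\kappa_jq_jq_j^\top,\qquad
\kappa_jq_j=\sum_i\frac{b_{ij}}{\ell_i}\,p_i .\tag{4}
$$

Next, move a small amount between two nonzero entries in column $j$ of $C$. This shows that $b_{ij}/\ell_i$ takes a single value over all $i$ with $C_{ij}\ne0$. The column sums to $1$, so that value equals $\sum_iC_{ij}b_{ij}/\ell_i=(HZ)_{jj}=\kappa_j$. Therefore
$$
C_{ij}\ne0\ \Longrightarrow\ b_{ij}=\ell_i\kappa_j .\tag{5}
$$

By (4), $\Lambda s=\sum_j\kappa_jq_j$. By (5),
$$
\langle p_i,\Lambda s\rangle=\sum_j\kappa_jC_{ij}=\frac1{\ell_i}\sum_jb_{ij}C_{ij}=\ell_i .
$$
Hence $\Lambda^2s=\sum_ip_i=s$. Since $\Lambda$ is positive definite,
$$
\Lambda s=s=\sum_j\kappa_jq_j,\qquad \|s\|^2=\sum_i\ell_i=D=\operatorname{tr}\Lambda .\tag{6}
$$

### Step 4: The spectrum of $\Lambda$

Let $v$ be a unit eigenvector of $\Lambda$ with eigenvalue $a>0$. Put $\alpha_i=\langle v,p_i\rangle/\ell_i$ and $\beta_j=\langle v,q_j\rangle$. Define linear maps $U$ and $W$ by
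$$
Up_i=\alpha_ip_i,\qquad Wq_j=\beta_jq_j .
$$
By (4), the matrices $U\Lambda$ and $W\Lambda$ are symmetric. By (4) and (6),
$$
\sum_i\ell_i\alpha_i^2=\sum_j\kappa_j\beta_j^2=a,\qquad Us=Ws=av,\qquad W^\top s=v .\tag{7}
$$
The last identity holds because $\langle W^\top s,q_j\rangle=\beta_j$ for every $j$. Using (4) and (5), we also obtain
$$
\begin{aligned}
\langle p_i,Wp_i\rangle&=\sum_jb_{ij}\beta_jC_{ij}=\ell_i\langle p_i,\Lambda v\rangle=a\,\ell_i^2\alpha_i,\\
\langle q_j,Uq_j\rangle&=\sum_i\frac{b_{ij}}{\ell_i\kappa_j}\,\alpha_iC_{ij}=\langle Us,q_j\rangle=a\,\beta_j .
\end{aligned}\tag{8}
$$

Equip $n\times n$ matrices with the inner product
$$
\langle X,Y\rangle_\Lambda=\operatorname{tr}(X\Lambda Y^\top)=\sum_i\frac{\langle Xp_i,Yp_i\rangle}{\ell_i}=\sum_j\kappa_j\langle Xq_j,Yq_j\rangle .
$$
Use the sum over $i$ when the first argument is $U$, and the sum over $j$ when it is $W$. Then (7) and (8) give
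$$
\begin{aligned}
\langle U,U\rangle_\Lambda=\langle U,U^\top\rangle_\Lambda=\langle W,W\rangle_\Lambda=\langle W,W^\top\rangle_\Lambda&=a,\\
\langle U,W\rangle_\Lambda=\langle U,W^\top\rangle_\Lambda=\langle W,U^\top\rangle_\Lambda&=a^2 .
\end{aligned}\tag{9}
$$
In particular, $0\le\|U-W\|_\Lambda^2=2a(1-a)$. Every eigenvalue of $\Lambda$ therefore lies in $(0,1]$.

If $a=1$, then $U=W$, so $b_{ij}\beta_j=\alpha_ib_{ij}$ for all $i,j$. By (5), $\alpha_i=\beta_j$ whenever $C_{ij}\ne0$. By Step 2, all the $\beta_j$ are equal, so $v$ is a multiple of $s$. Thus the eigenvalue $1$ is simple.

If $n=1$, then $D=\operatorname{tr}\Lambda=1$, contradicting (1). So $n\ge2$. From now on, let $a<1$ be the *smallest* eigenvalue of $\Lambda$, with $v$, $U$, and $W$ as above.

### Step 5: The second variation

Define
$$
\dot p_i=(U/a-W^\top)p_i,\qquad \Theta=\frac{U+U^\top-a(W+W^\top)}{1+a},
$$
and move in the direction $\dot c_i=Q^\top\dot p_i$, $\dot H=Q^\top\Theta Q$. This direction and its negative are both feasible, for three reasons.

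- We have $\dot C_{ij}=(\alpha_i/a-\beta_j)C_{ij}$, which vanishes wherever $C_{ij}$ does.
- By (7), $\sum_i\dot p_i=Us/a-W^\top s=0$, so the column sums are unchanged.
- By (8), $\dot H_{jj}=2(a\beta_j-a\beta_j)/(1+a)=0$.

Hence $\Phi''\ge0$ in this direction.

To compute $\Phi''$, put $Y=U+W$. Then $\dot c_i-\dot Hb_i=Q^\top Xp_i$, where
$$
X=U/a-W^\top-\Theta=\frac{U/a+aW-Y^\top}{1+a}.
$$
So (2) gives $\varphi_i''=2\|Xp_i\|^2$. By (2) and (8),
$$
\varphi_i'=2\langle\dot p_i,p_i\rangle-\langle p_i,\Theta p_i\rangle
=2\ell_i^2\alpha_i\Big(\frac1a-a-(1-a)\Big)=2\ell_i^2\alpha_i\,\frac{1-a}{a}.
$$
Substituting into (3) and using (7), we get $\Phi''=\|X\|_\Lambda^2-(1-a)^2/a$. By (9),
$$
(1+a)^2\|X\|_\Lambda^2=\frac1a+2a^2+a^3-2(1+a^2)(1+a)+\|Y^\top\|_\Lambda^2 .
$$
Subtracting $(1-a^2)^2/a$ yields
$$
0\le(1+a)^2\,\Phi''=\|Y^\top\|_\Lambda^2-2(1+a^3).\tag{10}
$$

### Step 6: The equality case

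Work in an orthonormal eigenbasis of $\Lambda$ whose first vector is $s/\sqrt D$. The eigenvalues are $a_1=1$ and $a_2,\dots,a_n\in[a,1)$. The matrix $M=Y\Lambda$ is symmetric. Put
$$
w_{lr}=M_{lr}^2\,\frac{a_l+a_r}{2a_la_r}\ge0 .
$$
By the symmetry of $M$ and by (9),
$$
\sum_{l,r}w_{lr}=\sum_{l,r}\frac{M_{lr}^2}{a_r}=\|Y\|_\Lambda^2=2a(1+a).\tag{11}
$$
Every ratio $a_l/a_r$ lies in $[a,1/a]$. Symmetrizing in the same way,
$$
\|Y^\top\|_\Lambda^2=\sum_{l,r}\frac{M_{lr}^2\,a_l}{a_r^2}
=\sum_{l,r}w_{lr}\Big(\frac{a_l}{a_r}+\frac{a_r}{a_l}-1\Big)
\le2a(1+a)\Big(a+\frac1a-1\Big)=2(1+a^3).
$$
By (10), equality holds. Thus $M_{lr}=0$ unless $\{a_l,a_r\}=\{1,a\}$. Since the eigenvalue $1$ is simple, $M$ is supported on its first row and first column.

By (6) and (7), that column is $Y\Lambda s/\sqrt D=2av/\sqrt D$. Therefore
$$
\sum_{l,r}w_{lr}=2\cdot\frac{4a^2}{D}\cdot\frac{1+a}{2a}=\frac{4a(1+a)}{D}.
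$$
Comparing with (11) gives $D=2$. This contradicts (1) and proves Theorem 2. ∎

## Appendix B: Proofs for the Main Paper

### Proof of Theorem 1

Call a ball *heavy* if its measure exceeds $1-1/k$. If $k>d$, any $d+1$ heavy balls share a point. By Helly's theorem, all heavy balls share a point, and that point is a $k$-center.

Now let $k\le d$. We must show that the heavy balls, each dilated by $c_{k,d}$ about its center, have a common point. It suffices to consider positive radii, since a ball of radius zero is a limit of larger concentric balls. By compactness, it suffices to consider finitely many heavy balls $B_i=B(y_i,\rho_i)$.

Let $z$ minimize $\max_i\|z-y_i\|/\rho_i$, and suppose the minimum $c$ exceeds $c_{k,d}$. Translate so that $z=0$, and keep only the balls attaining the maximum. Put
$$
u_i=y_i/\|y_i\|,\qquad \gamma=\sqrt{1-1/c^2}>1/k .
$$
There are weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_iu_i=0$. Otherwise some direction would have positive inner product with every $u_i$, and a small step in that direction would lower the maximum.

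As in [Min15], each ball lies in a cone with apex $z$. Indeed, if $v\in B_i$, then $v\ne0$ and $\|v-y_i\|^2\le(1-\gamma^2)\|y_i\|^2$, so
$$
2\langle v,y_i\rangle\ge\|v\|^2+\gamma^2\|y_i\|^2\ge2\gamma\|v\|\,\|y_i\| .
$$
That is, $\langle u_i,v/\|v\|\rangle\ge\gamma$.

Partition $\mathbb R^d$ into finitely many nonempty cells according to membership in the balls $B_i$. Choose a point $v_j$ in cell $j$. Let $w_j=v_j/\|v_j\|$, or let $w_j$ be any unit vector if $v_j=0$. Let $P=\{(i,j):v_j\notin B_i\}$. We add one coordinate, as with the handle of an orthonormal representation [Lov79]:
$$
p_i=\frac{\lambda_i\sqrt{1+\gamma}}{\gamma}\,(\sqrt\gamma,\ u_i),\qquad
q_j=\frac{(\sqrt\gamma,\ -w_j)}{\sqrt{1+\gamma}} .
$$
Then $\|q_j\|=1$ and $\langle p_i,q_j\rangle=\lambda_i\big(1-\langle u_i,w_j\rangle/\gamma\big)$. These inner products sum to $1$ over $i$, and they are nonpositive when $v_j\in B_i$. So we have a vector cover of $P$ with cost $1+1/\gamma<k+1$.

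By Theorem 2, $\tau^*(P)\le k$. Hence there are weights $\nu_i\ge0$ with $\sum_i\nu_i\le k$ such that
$$
\sum_{i:\ v\notin B_i}\nu_i\ge1\qquad\text{for every }v\in\mathbb R^d .
$$
Integrating against $\mu$ gives
$$
1\le\sum_i\nu_i\big(1-\mu(B_i)\big)<\frac1k\sum_i\nu_i\le1,
$$
a contradiction. ∎

### Proof of Theorem 3

After the attack, the ball $B(y_{\rm te},\xi/c_{k,d})$ contains more than a $1-1/k$ fraction of the votes. A $k$-center of those votes exists by Theorem 1, and by definition it lies within $\xi$ of $y_{\rm te}$. ∎

### Proof of Theorem 4

One modification changes a fixed-population neighborhood by at most one replacement. After $\Delta$ modifications, at least $h$ inliers remain.

For a region-based neighborhood, the hypothesis of Theorem 3 says that the margin $|\mathcal V_{\rm in}|-(k-1)|\mathcal V_{\rm out}|$ is at least $1$ after the attack. An insertion lowers the margin by at most $k-1$, and a deletion lowers it by at most $1$. The stated $R$ keeps it at least $1$.

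Theorem 3 applies in both cases. ∎

### Proof of Theorem 5

Suppose an attack makes $\omega_j$ modifications to block $j$. Inlier $i$ remains an inlier unless $\sum_{j\in J_i}\omega_j\ge r_i$. If $\sum_j\omega_j\le R$, then by the definition of $R$ at most $\Delta$ inliers are lost. At least $h$ remain, so Theorem 3 applies.

If the $J_i$ are disjoint, each modification counts toward at most one submodel. The minimum is then attained by the $\Delta+1$ cheapest inliers. ∎

### Proof of Theorem 6

We first construct votes $\mathcal V'$ and a point $y$ such that $B(y,\xi/c)$ contains at least $h-1$ votes while $\|F(\mathcal V')-y\|>\xi$. The votes will occupy $k$ locations, with at most $\lceil T/k\rceil=T-h+1$ votes at each.

If $k=2$, take two locations at distance $3\xi$. Each holds at least $h-1$ votes. Let $y$ be one that is farther than $\xi$ from $F(\mathcal V')$.

If $k\ge3$, put $g=k-1$. By minimality of $k$ we have $c_{g,d}>c\ge1$, so $g\le d$. Take unit vectors $e_1,\dots,e_k\in\mathbb R^d$ forming a regular simplex centered at the origin, so that $\langle e_i,e_j\rangle=-1/g$ for $i\ne j$. Let
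$$
\sigma=\frac{\xi}{c\sqrt{g^2-1}},\qquad y_i=-\sigma g\,e_i,
$$
and place the votes at the points $\sigma e_i$. For $j\ne i$,
$$
\|\sigma e_j-y_i\|=\sigma\sqrt{g^2-1}=\xi/c .
$$
So each ball $B(y_i,\xi/c)$ contains at least $h-1$ votes. Since $\sum_iy_i=0$, every point $z$ satisfies
$$
\frac1k\sum_i\|z-y_i\|^2=\|z\|^2+\sigma^2g^2 .\tag{12}
$$
Some $y=y_i$ therefore has $\|F(\mathcal V')-y\|\ge\sigma g=\xi\,c_{g,d}/c>\xi$.

Finally, form $\mathcal V$ from $\mathcal V'$ by moving $n-h+1$ votes to $y$, starting with those outside $B(y,\xi/c)$. At least $n$ votes of $\mathcal V$ lie in that ball, and undoing the moves is the required attack. ∎

### Proof of Corollary 7

By the choice of $k$, we have $kt<T\le(k+1)t$. For $k\ge2$, the first inequality and Theorem 1 give inflation $c_{k,d}$.

For the lower bound, suppose that either $k=1$ and $c\ge1$ is arbitrary, or $k\ge2$ and $1\le c<c_{k,d}$. The least order $k'\ge2$ with $c_{k',d}\le c$ then satisfies $k'\ge k+1$. Apply Theorem 6 with $n=h-1$, where $h$ is defined from $k'$. It gives a ball that misses at most $\lceil T/k'\rceil\le t$ votes and whose $c$-dilate does not contain the output. ∎

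**The order cannot be omitted.** Let $e_1,e_2,e_3$ be unit vectors at $120^\circ$ in the plane, carrying $2$, $2$, and $1$ votes. Each ball $B(-2e_i,\sqrt3)$ contains a majority of the five votes. By (12) with $\sigma=1$ and $g=2$, the only $2$-center is the origin. The ball $B(-2e_3,\sqrt3)$ contains four votes, and the origin is at distance $2>c_{3,d}\sqrt3$ from its center. So the origin is not a $3$-center.

### Proof of Theorem 8

Let $\rho(y)$ be the $h$-th smallest distance from $y$ to the votes. Put
$$
c^2=\frac{k^2}{k^2-1}\le\frac43,\qquad K=c^2+\frac\varepsilon2<2,\qquad L=\frac{K^2}{K-1},
$$
$$
b=\Big\lceil\frac{8L}{\varepsilon}\Big\rceil,\qquad \theta=1-\frac{c^2}{K}\ge\frac\varepsilon4,\qquad N=\Big\lceil\frac4\varepsilon\ln\frac{48}{\varepsilon^2}\Big\rceil .
$$
Call $z$ *good* if $\|z-y\|^2\le(c^2+\varepsilon)\rho(y)^2$ for all $y$. We must find a good point.

**Algorithm.** Start with a vote $z$ that minimizes $\rho$ among the votes. Repeat the following at most $N$ times, and then return $z$.

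1. For every $b$-tuple of votes, with repetitions allowed and with mean $\bar v$, form the candidate $y=z+\frac K{K-1}(\bar v-z)$.
2. If some candidate has $\|z-y\|^2>K\rho(y)^2$, replace $z$ by $z+\theta(y-z)$ for one such $y$. Otherwise return $z$.

This takes $O(NT^b(T+b)d)$ operations. Since $K-1\ge\max\{k^{-2},\varepsilon/2\}$, we have $b=O(\min\{k^2,1/\varepsilon\}/\varepsilon)$.

**An early return is correct.** Suppose $z$ is not good, and translate so that $z=0$. Then $\|y_0\|^2>(c^2+\varepsilon)\rho_0^2$ for some $y_0$, where $\rho_0=\rho(y_0)$. Let $A$ consist of $h$ votes in $B(y_0,\rho_0)$. For a tuple $v_1,\dots,v_b\in A$, define
$$
G=\min_y\Big(\frac Kb\sum_i\|v_i-y\|^2-\|y\|^2\Big)=\frac Kb\sum_i\|v_i\|^2-L\|\bar v\|^2 .
$$
The minimum is attained at the candidate $y=K\bar v/(K-1)$. Evaluating at $y_0$ shows that $G<-\varepsilon\rho_0^2/2$.

Choose the tuple in $A$ that maximizes $G$, and let $y$ be its candidate. Replacing $v_i$ by any $v\in A$ changes $G$ by
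$$
\frac Kb\big(\|v-y\|^2-\|v_i-y\|^2\big)-\frac L{b^2}\|v-v_i\|^2\le0 .
$$
Average over $i$ and use $\|v-v_i\|\le2\rho_0$. For every $v\in A$,
$$
K\|v-y\|^2-\|y\|^2\le G+\frac{4L\rho_0^2}{b}<0 .
$$
Hence $K\rho(y)^2<\|y\|^2$, and the algorithm does not return at this iteration.

**After $N$ updates, $z$ is good.** By Theorem 1, there is a point $z^*$ with $\|z^*-y\|\le c\rho(y)$ for all $y$. A candidate $y$ used in an update satisfies
$$
\|y-z^*\|^2\le c^2\rho(y)^2\le(1-\theta)\|z-y\|^2 .
$$
The updated point $z'$ therefore satisfies
$$
\|z'-z^*\|^2=(1-\theta)\|z-z^*\|^2+\theta\|y-z^*\|^2-\theta(1-\theta)\|z-y\|^2\le(1-\theta)\|z-z^*\|^2 .
$$

Let $\rho_*=\inf_y\rho(y)$. Any vote $v\in B(y,\rho(y))$ has $\rho(v)\le2\rho(y)$. So the initial point has $\rho(z)\le2\rho_*$, and hence $\|z-z^*\|^2\le\frac{16}3\rho_*^2$. After $N$ updates, $\|z-z^*\|\le\varepsilon\rho_*/3$. For every $y$, it follows that
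$$
\|z-y\|^2\le(c+\varepsilon/3)^2\rho(y)^2\le(c^2+\varepsilon)\rho(y)^2 .\qquad∎
$$
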